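# THE REFLEXIVE BANACH SPACES IN WHICH DETERMINISTIC SPLITTING METHODS CAN HAVE A RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the reflexive Banach spaces $X$ in which some deterministic splitting method approximates zeroes of sums of two maximal monotone operators with a guaranteed rate for the residual. A method may solve at each step a generalized proximal subproblem for one of the operators, and only the number of subproblems is counted. A rate is possible if and only if the duality product of $X$ does not reproduce all finite cographs with a uniform margin. An equivalent condition is that the duality product be a uniform limit, on the product of the unit balls, of differences of bounded convex functions. In every other reflexive space, each such method is arbitrarily slow on some feasibility problem with two convex sets. The class so obtained lies strictly between the superreflexive spaces and the reflexive spaces of nontrivial type. In particular, the rate $O(N^{-1/10})$ is attained in a space with no equivalent uniformly convex norm.

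*2020 Mathematics Subject Classification.* 47H05, 46B07, 90C25, 90C60.

*Key words and phrases.* Splitting methods, reflexive Banach spaces, rate of convergence, cographs, superreflexivity.

## 1. Introduction

Let $X$ be a real reflexive Banach space, and let $A,B:X\to\mathcal P(X^*)$ be maximal monotone. We study the inclusion

$$0\in A(z)+B(z).\tag{1.1}$$

A splitting method approaches (1.1) through subproblems in which only one operator appears. It produces pairs $(x,b)$ and $(y,a)$ with $b\in B(x)$ and $a\in A(y)$, and tries to make the *residual* $\|x-y\|+\|a+b\|$ small. The residual vanishes exactly when $(x,b)=(y,-a)$, and this point then lies in the extended solution set

$$S_e(A,B)=\{(z,w):\ w\in B(z),\ -w\in A(z)\}.$$

In Hilbert spaces the speed of such methods is well understood. Complexity bounds for the projective method of Eckstein and Svaiter [7] are given in [15]. Anchored forms of the classical methods reach a residual $O(1/N)$ after $N$ steps [12], [13], and lower bounds for proximal oracles can be found in [23].

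Iusem and Svaiter [9] carried projective splitting over to Banach spaces. They construct a hyperplane in $X\times X^*$ from two Bregman proximal steps, and project onto it with respect to an auxiliary function $f(z)+g(w)$. The residuals tend to zero, but no rate is given. A strongly convergent method was later obtained in [4], again without a rate. The assumptions made on $f$ in [9] force $X$ to be superreflexive, that is, to have an equivalent uniformly convex norm (see Remark 3.2). Superreflexivity is also the condition under which online mirror descent has a rate [21]. One might therefore expect it to mark the limit of quantitative splitting.

The purpose of this paper is to locate that limit, which turns out to lie elsewhere. A *cograph* is a finite graph built from single vertices by disjoint unions and joins, where a join adds all edges between its two parts [5]. We say that $X$ *contains cographs uniformly* if there are numbers $s<t$ with the following property: for every cograph there are vectors $x_i$ and functionals $x_i^*$ of norm at most one, indexed by its vertices, such that for $i\ne j$

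$$\langle x_i,x_j^*\rangle\ge t\ \text{ if } i,j \text{ are adjacent},\qquad \langle x_i,x_j^*\rangle\le s\ \text{ otherwise}.\tag{1.2}$$

Our main result, Theorem 4.5, is a dichotomy for deterministic methods in reflexive spaces. If $X$ does not contain cographs uniformly, one method has a rate on all solvable problems (1.1). If it does, every method is arbitrarily slow on a pair of normal operators. Both assertions concern problems posed in $X$ itself, and no basis, symmetry or stability under direct sums is assumed.

Replacing cographs in (1.2) by triangular patterns gives James's criterion for the failure of superreflexivity. Spaces of trivial type satisfy (1.2) for all graphs. We prove that the cograph condition differs from both of these classical conditions. Thus splitting can have a polynomial rate in a space where the auxiliary functions of [9] do not exist. The method which achieves this uses auxiliary functions on $X\times X^*$ that are not required to be separable, a possibility mentioned in Remark 3.5 of [9].

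The closest geometric results known to us concern differences of convex functions. Cepedello Boiso [3] characterized superreflexivity by the approximability of all Lipschitz functions by such differences. Kalton, Konyagin and Veselý [11] characterized, by a martingale inequality, the quadratic forms which are exactly such differences. Our condition says that one particular form, the duality product, is approximable. Related martingale constants are studied in [22] and [14].

Section 2 collects definitions and known facts. The algorithm is presented in Section 3, and the characterization is proved in Section 4. Section 5 contains the two examples.

## 2. Preliminaries

Throughout, $X$ is reflexive. We write $U_X$ for its closed unit ball, and put $U=U_X\times U_{X^*}$ and $Q(z,w)=\langle z,w\rangle$. Since $Q$ is a quadratic form,

$$Q((1-\lambda)p+\lambda p')=(1-\lambda)Q(p)+\lambda Q(p')-\lambda(1-\lambda)Q(p-p').\tag{2.1}$$

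We first specify the methods under consideration. A *kernel* is a maximal monotone $M:X\to\mathcal P(X^*)$ such that $T+M$ has a zero for every maximal monotone $T$. A *step on $T$* with kernel $M$ returns an *answer*, namely a pair $(x,u)$ with

$$u\in T(x),\qquad -u\in M(x).$$

The proximal steps of [9] have this form, with $M(x)=\lambda^{-1}(f'(x)-f'(z))\pm w$. General kernels appear in the warped resolvents of [1]. If $\operatorname{gph}T'=\lambda\operatorname{gph}T+q$ with $\lambda>0$, then a step on $T'$ is a step on $T$ with a dilated and translated kernel.

A *splitting method* is a deterministic rule which, from the first $N$ answers, selects the operator ($A$ or $B$) and the kernel of step $N+1$. For $N\ge2$ it also proposes a point of $\operatorname{gph}B$ and a point of $\operatorname{gph}A$, whose residual we denote by $\operatorname{res}_N$. A *run* is any sequence of admissible answers. There is only one run when the kernels are single-valued and strictly monotone.

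**Proposition 2.1.**

i) *Every minimal element of the family of convex functions on $X\times X^*$ which majorize $Q$ has the form $p\mapsto\sup_{r\in\operatorname{gph}M}[Q(p)-Q(p-r)]$, with $M$ maximal monotone.*

ii) *The sum of two maximal monotone operators is maximal monotone if one of them has full domain.*

iii) *A maximal monotone $T$ is onto if, for some $x_0$, $\langle x-x_0,u\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ with $u\in T(x)$.*

*Proof.* Item (i) is the main result of [16]. For (ii) and (iii), see [20]. □

**Lemma 2.2.** *Let $H:U\to\mathbb R$ be convex, with $H\ge Q$. Then there is a kernel $M$ such that*

$$Q(p)-Q(p-r)\le H(p)\qquad(p\in U,\ r\in\operatorname{gph}M).\tag{2.2}$$

*Proof.* Put $G(z,w)=2+2\|z\|^2+2\|w\|^2$. Then $G(p')\ge Q(p')+|Q(p-p')|$ for all $p\in U$ and all $p'$. Define

$$\widetilde H(q)=\inf\{(1-\lambda)H(p)+\lambda G(p'):\ q=(1-\lambda)p+\lambda p',\ p\in U,\ 0\le\lambda\le1\}.$$

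This function is convex, and it majorizes $Q$ by (2.1). Also $\widetilde H\le G$ everywhere and $\widetilde H\le H$ on $U$. Zorn's lemma gives a minimal convex function between $Q$ and $\widetilde H$. The operator $M$ associated to it by Proposition 2.1(i) satisfies (2.2).

For $r=(x,m)\in\operatorname{gph}M$ we also have $Q(p)-Q(p-r)\le G(p)$ for all $p$. Maximizing the difference over $p$ gives

$$\langle x,m\rangle\ge\tfrac18(\|x\|^2+\|m\|^2)-2.$$

Hence $M^{-1}$ is onto, so that $M$ has full domain. For maximal monotone $T$, the sum $T+M$ is then maximal monotone. The same inequality shows that it satisfies Proposition 2.1(iii) with any $x_0$ in the domain of $T$. □

The next facts are classical results of James and of Pisier.

**Proposition 2.3.**

i) *$X$ fails to be superreflexive if and only if there is $\delta>0$ such that, for every $n$, some $x_1,\dots,x_n\in U_X$ satisfy $\operatorname{dist}(\operatorname{conv}\{x_i\}_{i\le j},\operatorname{conv}\{x_i\}_{i>j})\ge\delta$ for $1\le j<n$. This happens if and only if, for some $\delta>0$, $U_X$ contains $\delta$-separated dyadic trees of every height.*

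ii) *$X$ does not contain the spaces $\ell_1^n$ uniformly if and only if it has nontrivial type. This means that $\mathbb E\|\sum\epsilon_ix_i\|\le C(\sum\|x_i\|^p)^{1/p}$ for some $p>1$, some $C$ and all finite families, where the $\epsilon_i$ are independent random signs.*

*Proof.* See [18], Chapters 10 and 11. □

**Corollary 2.4.** *A superreflexive space does not contain cographs uniformly. A space of trivial type does.*

*Proof.* Build a cograph by adding alternately an isolated vertex $u_i$ and a vertex $v_i$ joined to all earlier ones. Then $u_i$ and $v_j$ are adjacent exactly when $i\le j$. Under (1.2), the vectors $x_{u_i}$ satisfy Proposition 2.3(i) with $\delta=t-s$.

If unit vectors $x_i$ satisfy $\|\sum c_ix_i\|\ge\delta\sum|c_i|$, the Hahn-Banach theorem gives (1.2) for any graph, with $s=0$ and $t=\delta$. □

A *$(d,K)$-tree* is a rooted tree whose leaves all have depth $d$ and whose other nodes have $K$ children each.

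**Lemma 2.5.** *Let $d\ge1$. Any set containing a proportion at least $\rho>0$ of the leaves of a $(d,K)$-tree contains the leaves of a $(d,\lceil\rho K/d\rceil)$-subtree.*

*Proof.* It suffices to show that a set which contains the leaves of no $(d,m)$-subtree has proportion at most $d(m-1)/K$. This is trivial for $d=0$. In general, the set contains the leaves of a $(d-1,m)$-subtree below at most $m-1$ children of the root. The inductive hypothesis applies below the other children. □

Vector valued martingales will always be defined on finite probability spaces. We set

$$\beta_k(X)=\sup\sum_{j=1}^k\mathbb E\,[Q(p_{2j-1})-Q(p_{2j-2})],\tag{2.3}$$

where the supremum is over martingales $(p_n)_{n\ge0}$ with values in $U$. Clearly $0\le\beta_k(X)\le2k$. In a Hilbert space, orthogonality of the increments gives $\beta_k\le1$.

For a bounded function $h$ on $U$, $\operatorname{conv}h(p)$ denotes the infimum of $\sum\lambda_ih(p_i)$ over all representations $p=\sum\lambda_ip_i$ as a convex combination of points of $U$.

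## 3. A splitting algorithm with nonseparable auxiliary functions

Algorithm NS (Nonseparable Splitting) with horizon $k$ performs $2k$ steps. After the initialization, items (ii)–(iv) are carried out for $j=1,\dots,k$.

i) **Initialization:** Define functions on $U$ by $h_{2k}\equiv\beta_k(X)$ and, for $n=2k,\dots,1$,

$$h_{n-1}=\operatorname{conv}h_n\quad(n\text{ even}),\qquad h_{n-1}=Q+\operatorname{conv}(h_n-Q)\quad(n\text{ odd}).\tag{3.1}$$

Put $\Theta_0=0$ and $(x^0,b^0)=(y^0,a^0)=(0,0)$.

ii) **Step on $B$:** Let $M$ be a kernel given by Lemma 2.2 for $H(z,w)=(h_{2j-2}-\Theta_{2j-2}-Q)(z,-w)$. Find

$$(\tilde x^j,\tilde b^j)\in j\operatorname{gph}B-(j-1)(x^{j-1},b^{j-1}),\qquad-\tilde b^j\in M(\tilde x^j),$$

and set $\Theta_{2j-1}(z,w)=\Theta_{2j-2}(z,w)+\langle z-\tilde x^j,w-\tilde b^j\rangle$.

iii) **Step on $A$:** Let $M$ be a kernel given by Lemma 2.2 for $H=h_{2j-1}-\Theta_{2j-1}+Q$. Find

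$$(\tilde y^j,\tilde a^j)\in j\operatorname{gph}A-(j-1)(y^{j-1},a^{j-1}),\qquad-\tilde a^j\in M(\tilde y^j),$$

and set $\Theta_{2j}(z,w)=\Theta_{2j-1}(z,w)-\langle z-\tilde y^j,w+\tilde a^j\rangle$.

iv) **Averaging:** Put

$$(x^j,b^j,y^j,a^j)=\tfrac{j-1}{j}(x^{j-1},b^{j-1},y^{j-1},a^{j-1})+\tfrac1j(\tilde x^j,\tilde b^j,\tilde y^j,\tilde a^j).$$

**Remark 3.1.** The dilations ensure that $b^j\in B(x^j)$ and $a^j\in A(y^j)$ hold exactly for $j\ge1$. They play the role of the anchoring in [12], [13]. The recursion (3.1) is a finite version of Burkholder's construction [2]. Burkholder functions were used to design online learning algorithms in [8].

**Remark 3.2.** Suppose that $f$ satisfies assumptions H2 and H3 of [9]. Then $f$ is bounded on $U_X$. For each $\delta>0$, its Bregman distance is at least some $c>0$ on pairs of points of $U_X$ at distance at least $\delta$. Hence the mean of $f$ grows by a fixed amount at each level of a separated dyadic tree, and $X$ is superreflexive by Proposition 2.3(i). No such restriction is built into (3.1).

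**Remark 3.3.** The kernels come from Zorn's lemma. Our results concern the number of subproblems, and we make no claim about the cost of solving them.

## 4. Convergence analysis

We first check that the algorithm can be executed.

**Proposition 4.1.** *We have $0\le h_0\le h_1\le\dots\le h_{2k}$. Algorithm NS is well defined, and $\Theta_n\le h_n$ on $U$ for all $n$.*

*Proof.* By (3.1), the $h_n$ are bounded and $h_{n-1}\le h_n$. Starting from $p_0=p$, choose successively convex combinations which nearly attain the infima in (3.1). For any $\eta>0$ this produces a martingale in $U$ with

$$h_0(p)+\eta\ge\beta_k(X)-\sum_{j=1}^k\mathbb E[Q(p_{2j-1})-Q(p_{2j-2})]\ge0.$$

Thus $\Theta_0\le h_0$.

The functions $\Theta_{2j-2}$ and $\Theta_{2j-1}-Q$ are affine, while $h_{2j-2}-Q$ and $h_{2j-1}$ are convex. So the function $H$ of step $n$ is convex, and it majorizes $Q$ provided that $\Theta_{n-1}\le h_{n-1}$. In that case Lemma 2.2 applies. In item (ii), use (2.2) with $p=(z,-w)$ and $r=(\tilde x^j,-\tilde b^j)$. In item (iii), use it with $p=(z,w)$ and $r=(\tilde y^j,-\tilde a^j)$. Both give $\Theta_n\le h_{n-1}\le h_n$, which completes the induction. □

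**Proposition 4.2.** *Suppose that $S_e(A,B)$ meets $RU$, with $R>0$. Apply Algorithm NS to the graphs divided by $2R$, and multiply its output by $2R$. The resulting residual is at most $4R\beta_k(X)/k$.*

*Proof.* By scaling, assume that $R=1/2$. Write $q_j=(x^j,b^j)$ and $\tilde q_j=(\tilde x^j,\tilde b^j)$. For $j\ge2$, monotonicity gives $Q(\tilde q_j-q_{j-1})=j^2Q(q_j-q_{j-1})\ge0$. By (2.1),

$$jQ(p-q_j)\le(j-1)Q(p-q_{j-1})+Q(p-\tilde q_j)\qquad(j\ge1).$$

The points $(y^j,-a^j)$ and $(\tilde y^j,-\tilde a^j)$ satisfy the reverse inequality. Consider the separating function of [7] and [9],

$$\varphi(z,w)=\langle z-x^k,b^k-w\rangle+\langle z-y^k,a^k+w\rangle.$$

Summing over $j$, we get $-k\varphi\le\Theta_{2k}\le\beta_k(X)$ on $U$.

The function $\varphi$ is affine, with linear part $\langle z,a^k+b^k\rangle+\langle x^k-y^k,w\rangle$. By monotonicity it is nonpositive at a point $p^*\in S_e(A,B)\cap\frac12U$. Its infimum on $p^*+\frac12U\subset U$ is therefore at most $-\frac12(\|a^k+b^k\|+\|x^k-y^k\|)$. □

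The next proposition extracts cographs from martingales along which $Q$ keeps oscillating.

**Proposition 4.3.** *If $\beta_k(X)/k$ does not tend to $0$, then $X$ contains cographs uniformly.*

*Proof.* There is $c>0$ such that, for infinitely many $k$, some sum in (2.3) exceeds $2ck$. Its terms are at most $2$, so at least $ck/2$ of them are at least $c$. Keep only the corresponding pairs of times, put the mean of the martingale in front, and let it be constant after the last time. For every $m$ we obtain a martingale in $U$, whose initial $\sigma$-algebra is trivial, with

$$\mathbb EQ(p_{2j})-\mathbb EQ(p_{2j-1})\ge c\qquad(1\le j\le m).\tag{4.1}$$

*Step 1: a limit array.* Consider an infinite rooted tree with levels $T_0,T_1,\dots$, in which each node of $T_n$ has $K_n=24\cdot4^n|T_n|^4$ children. An *array* is a family of numbers $\kappa(v,v')\in[-1,1]$, indexed by ordered pairs of nodes of the same level. Let $\mathcal K$ be the closure, in the product topology, of the set of arrays $\langle z_v,w_{v'}\rangle$ with all $(z_v,w_v)\in U$. It is compact and metrizable. Define continuous functions on $\mathcal K$ by

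$$d_n=\frac1{|T_n|}\sum_{v\in T_n}\kappa(v,v),\qquad e_n=\sum_{v,v'\in T_n}\Big|\frac1{K_n^2}\sum_{u,u'}\big(\kappa(u,u')-\kappa(v,v')\big)\Big|,$$

where $u$ and $u'$ run over the children of $v$ and $v'$ respectively.

A martingale as in (4.1) determines a random array. Assign the whole probability space to the root. Given the atom assigned to $v\in T_n$, assign to its children independent atoms of the next $\sigma$-algebra, drawn from the conditional distribution. Let $(z_v,w_v)$ be the value of $p_n$ on the atom of $v$. Then $\mathbb Ed_n=\mathbb EQ(p_n)$.

Condition on level $n$. The terms $\kappa(u,u')-\kappa(v,v')$ are bounded by $2$, and two of them which involve four distinct children are independent with mean zero. At most $6K_n^3$ pairs of terms involve a repetition. So each inner average in $e_n$ has second moment at most $24/K_n$, and $\mathbb Ee_n\le2^{-n}$.

Take a weak cluster point of the laws of these arrays as $m\to\infty$. Under it, $\sum e_n<\infty$ almost surely, while $\mathbb Ed_n$ diverges by (4.1). By dominated convergence there is $\kappa\in\mathcal K$ such that $\sum e_n(\kappa)<\infty$ and $d_n(\kappa)$ diverges. We fix this array.

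*Step 2: two persistent values.* Let $\Omega$ be the set of branches $\omega=(\omega_n)$, with its uniform product measure $\mu$. Put $\kappa_n(\omega,\omega')=\kappa(\omega_n,\omega'_n)$. The functions $\kappa_n+\sum_{j<n}e_j$ form a bounded submartingale on $\Omega^2$, so $\kappa_n$ converges almost everywhere to some $\kappa_\infty$. Let $I_n(\omega)$ be the cylinder of branches through $\omega_n$. The mean of $\kappa_\infty$ over $I_n(\omega)^2$ differs from $\kappa(\omega_n,\omega_n)$ by at most $\sum_{j\ge n}e_j$.

Since $d_n$ diverges, there are $s_0<t_0$ and a set $S_0$ of positive measure on which

$$\liminf\kappa(\omega_n,\omega_n)<s_0<t_0<\limsup\kappa(\omega_n,\omega_n).$$

Define $\chi(\omega,\omega')=(\kappa_\infty(\omega,\omega'),\kappa_\infty(\omega',\omega))$ at those pairs where both limits exist. Partition $[-1,1]^2$ into finitely many Borel cells of diameter at most $\eta=(t_0-s_0)/16$. A cell $Z$ *occurs* in $S\subset\Omega$ if $\chi^{-1}(Z)\cap S^2$ has positive measure. Replace $S_0$ by a subset of positive measure in which the number of occurring cells is least. Then every cell which occurs in $S_0$ occurs in all its subsets of positive measure.

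By martingale convergence, the relative measure of $S_0$ in $I_n(\omega)$ tends to $1$ for some $\omega\in S_0$. The mean of $\kappa_\infty$ over $(S_0\cap I_n(\omega))^2$ is therefore above $t_0$ for some $n$, and below $s_0$ for another. Hence there are cells $Z^+\ni(\alpha,\alpha')$ and $Z^-\ni(\gamma,\gamma')$, both occurring in $S_0$, with

$$\alpha+\alpha'>2t_0,\qquad\gamma+\gamma'<2s_0.\tag{4.2}$$

*Step 3: ordered cographs.* Order the vertices of a cograph $\Gamma$ so that, in each union or join used to build it, one part precedes the other. We claim that every $S\subset S_0$ of positive measure contains points $\omega^i$ such that, for $i<j$, $\chi(\omega^i,\omega^j)$ is defined and lies in $Z^+$ or $Z^-$, according as $i,j$ are adjacent or not.

We argue by induction, the case of one vertex being trivial. Let $\Gamma$ consist of $\Gamma_1$, with $m$ vertices, followed by $\Gamma_2$. Take $Z=Z^+$ for a join and $Z=Z^-$ for a union, and put $E_\omega=\{\omega'\in S:\chi(\omega,\omega')\in Z\}$. For some $\rho>0$, the points $\omega\in S$ with $\mu(E_\omega)>\rho$ form a set of positive measure. Finite unions of cylinders form a countable family which is dense in measure. So there are such a union $W$ and a set $S_1\subset S$ of positive measure with

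$$\mu(E_\omega)>\rho,\qquad\mu(E_\omega\triangle W)<\rho/(m+1)\qquad(\omega\in S_1).$$

Then $\mu(W)>m\rho/(m+1)$, and any $m$ of these sets $E_\omega$ intersect in a set of positive measure. Place $\Gamma_1$ in $S_1$, and then place $\Gamma_2$ in the intersection of the corresponding sets $E_{\omega^i}$. This proves the claim.

Now pass to a high level $n$ and use the definition of $\mathcal K$. We obtain points $(z_i,w_i)\in U$ such that, for $i<j$, the pair $(\langle z_i,w_j\rangle,\langle z_j,w_i\rangle)$ is within $2\eta$ of $(\alpha,\alpha')$ or of $(\gamma,\gamma')$, according to adjacency.

*Step 4: removing the order.* Apply Step 3 to the disjoint union of $\Gamma$ and a copy of $\Gamma$ with the reverse order. Write $\bar\imath$ for the copy of $i$, and put

$$x_i=\tfrac12(z_i+z_{\bar\imath}),\qquad x_i^*=\tfrac12(w_i+w_{\bar\imath}).$$

For $i\ne j$, the number $\langle x_i,x_j^*\rangle$ is within $2\eta$ of $\frac14(\alpha+\alpha'+\gamma+\gamma')$ if $i,j$ are adjacent, and within $2\eta$ of $\frac12(\gamma+\gamma')$ otherwise. These two values do not depend on $\Gamma$. By (4.2), the first exceeds the second by more than $8\eta$. This gives (1.2). □

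We turn to the lower bound. Like the resisting oracles of [17], it constructs the problem while the method is running. We write $N_C$ for the normal operator of $C$.

**Proposition 4.4.** *Suppose that $X$ contains cographs uniformly. Take a splitting method, any rule which computes a point $z^N\in X$ from the first $N$ answers, and a sequence $\varepsilon_N\to0$. Then there are closed convex sets $C,D\subset U_X$ with $C\cap D\neq\emptyset$, and a run on $B=N_C$, $A=N_D$, such that*

$$\max\{\operatorname{dist}(z^N,C),\operatorname{dist}(z^N,D)\}\ge\varepsilon_N\quad\text{for all large }N.$$

*Proof.* We start with $C=D=U_X$, shrink these sets by successive cuts, and answer each step using the current sets. Call the first component of an answer for $B$ a *$C$-point*, and that of an answer for $A$ a *$D$-point*. No cut will remove a $C$-point from $C$ or a $D$-point from $D$. Normal cones grow when a set shrinks, so all answers remain valid for the final sets.

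Let $\theta=t-s\le2$, with $s,t$ as in (1.2). The construction proceeds in phases. At the beginning of a phase we have $\bar z\in X$, $\bar w\in X^*$ and $r\in(0,1]$ such that:

a) the closed ball with center $\bar z$ and radius $r$ lies in $C\cap D$, and $\|\bar w\|+r\le1$;

b) $\langle x-\bar z,\bar w\rangle\ge3r$ for all $C$-points $x$, and $\langle y-\bar z,\bar w\rangle\le-3r$ for all $D$-points $y$.

Initially $\bar z=0$, $\bar w=0$ and $r=1$. Put $\delta=r^2\theta/64$. We show that a phase can last any prescribed number $n$ of steps, keep each of its points $z^N$ at distance at least $\delta$ from $C$ or from $D$, and end with (a) and (b) for the radius $\delta/3$.

*Preparation.* Put $L=2n$, $\eta=\delta/L$ and $\delta_l=2\delta-(l-1)\eta$. Take an $(L+2,K)$-tree, and label its levels alternately $+$ and $-$. Declare two distinct leaves adjacent when their last common ancestor has the label $+$. This is a cograph, for which we choose $x_i,x_i^*$ as in (1.2).

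To *prune* will mean to pass to a subtree by Lemma 2.5. There will be $L+1$ prunings, with proportions bounded below in terms of $r,\theta,L$. So we can take $K$ so large that the number of children always remains at least $2/\delta$.

First prune so that each of $\langle x_i,\bar w\rangle$ and $\langle\bar z,x_i^*\rangle$ varies by at most $r\theta/8$ over the leaves. Put $z_i=\bar z+\frac r2x_i$ and $w_i=\bar w+\frac r2x_i^*$, so that $(z_i,w_i)\in U$. Expanding the product, we find $\tau$ such that for $i\ne j$

$$\langle z_i,w_j\rangle\ge\tau+4\delta\ \text{ if }i,j\text{ are adjacent},\qquad\langle z_i,w_j\rangle\le\tau-4\delta\ \text{ otherwise}.\tag{4.3}$$

Before the $l$-th cut of the phase we shall have, for every current leaf $j$,

$$\langle x,w_j\rangle\ge\tau+\delta_l\ \text{ for all }C\text{-points},\qquad\langle y,w_j\rangle\le\tau-\delta_l\ \text{ for all }D\text{-points}.\tag{4.4}$$

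This holds for $l=1$. Indeed, $|\langle z_i,w_j\rangle-\langle\bar z,\bar w\rangle|\le r$, so (b) gives $\langle y,w_j\rangle\le\langle z_i,w_j\rangle\le\langle x,w_j\rangle$ for all $i,j$, and (4.3) applies.

*Cuts.* Suppose that the $l$-th cut is to be made in $C$. If the root has the label $-$, replace the tree by the subtree below one of its children. Let $w$ be the average of the $w_j$ over the current leaves, and intersect $C$ with

$$\{x:\langle x,w\rangle\ge\tau+\delta_l\}.$$

By (4.4) no $C$-point is lost. Each leaf $i$ is adjacent to all but a proportion at most $\delta/2$ of the leaves, so $\langle z_i,w\rangle\ge\tau+3\delta$. Hence the halfspace contains the ball of radius $\delta$ around $z_i$, for every current leaf $i$. Cuts in $D$ are symmetric, with a root labelled $-$ and the halfspace $\langle y,w\rangle\le\tau-\delta_l$.

*Steps.* When the method requests a step on $B$, we make a cut in $C$, say the $l$-th, and then answer. The new $C$-point $x$ lies in $U_X$, and the average of $\langle x,w_j\rangle$ is at least $\tau+\delta_l$. So a proportion at least $\eta/2$ of the leaves satisfy $\langle x,w_j\rangle\ge\tau+\delta_{l+1}$. Pruning within these leaves restores (4.4). Steps on $A$ are treated symmetrically.

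After each answer we compute $z^N$. If $\langle z^N,w_j\rangle\le\tau$ for at least half of the leaves, we prune within them and cut $C$. Otherwise we prune within the other leaves and cut $D$. Since $\|w\|\le1$, the distance from $z^N$ to the set just cut is at least $\delta$.

*End of the phase.* After $L$ cuts the tree has depth at least $2$. Choose distinct leaves $j,i,i'$ with $i$ adjacent to $j$ and $i'$ not adjacent to $j$. The new $\bar w$ is $w_j$. The new $\bar z$ is the point of $[z_i,z_{i'}]$ at which $w_j$ takes the value $\tau$. With the new radius $\delta/3\le r/2$, condition (a) holds, and the new ball lies in the old one. Condition (b) is (4.4) for $l=L+1$.

The value $\delta^{(m)}$ of $\delta$ in phase $m$ depends only on $\theta$ and $m$. Choose in advance $0=N_0<N_1<\cdots$ such that $\varepsilon_N\le\delta^{(m+1)}$ whenever $m\ge1$ and $N>N_m$. Let phase $m$ consist of the steps $N_{m-1}<N\le N_m$. The required inequality then holds for $N>N_1$. The nested closed balls in (a) have a common point, which belongs to both final sets. □

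We can now prove the characterization.

**Theorem 4.5.** *For a real reflexive Banach space $X$, and deterministic splitting methods as defined in Section 2, the following are equivalent.*

i) *There are a splitting method and positive numbers $\varepsilon_N\to0$ with this property: for each integer $R\ge1$ there is $N_R$ such that $\operatorname{res}_N\le R\varepsilon_N$ for $N\ge N_R$, in every run on every problem for which $S_e(A,B)$ meets $RU$.*

ii) *There are a splitting method and positive numbers $\varepsilon_N\to0$ such that $\operatorname{res}_N=O(\varepsilon_N)$ in every run on the normal operators of two intersecting closed convex subsets of $U_X$. The constant may depend on the sets and on the run.*

iii) *$X$ does not contain cographs uniformly.*

iv) *$\beta_k(X)=o(k)$.*

v) *The duality product is a uniform limit on $U$ of differences of bounded convex functions.*

*Proof.* Item (i) implies (ii), because $(z,0)\in S_e(N_D,N_C)$ for $z\in C\cap D$.

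If (iii) fails, apply Proposition 4.4 to the sequence $\sqrt{\varepsilon_N}$, taking as $z^N$ the point of $C$ proposed by the method (and $z^1=0$). We get $\operatorname{res}_N\ge\sqrt{\varepsilon_N}$ for large $N$, so (ii) fails.

Proposition 4.3 shows that (iii) implies (iv).

Assume (iv). In stage $k=1,2,\dots$, execute the procedure of Proposition 4.2 with horizon $k$ for each $R=1,\dots,k$, and retain the output with the least residual. After $N$ steps, propose the output of the last completed stage $k(N)$. Then (i) holds with $\varepsilon_N=(4\beta_{k(N)}(X)+1)/k(N)$.

It remains to compare (iv) and (v). The functions

$$F=\frac1k\sum_{j=1}^kh_{2j-1},\qquad G=\frac1k\sum_{j=1}^k(h_{2j-2}-Q)$$

are convex and bounded. By Proposition 4.1,$$0\le F-G-Q=\frac1k\sum_{j=1}^k(h_{2j-1}-h_{2j-2})\le\frac{\beta_k(X)}k.$$

Conversely, suppose that $|F-G-Q|\le\varepsilon$ with $F,G$ convex and bounded. The means of $F$ and $G$ are nondecreasing along martingales. Hence $\beta_k(X)\le2k\varepsilon+\sup F-\inf F$. □

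## 5. Two examples

We show that neither implication in Corollary 2.4 can be reversed. The spaces are versions of the real interpolation spaces of Pisier and Xu [19], which descend from James's nonreflexive space of nontrivial type [10]. In this section $C$ denotes an absolute constant which may change from line to line.

The main estimate concerns the area enclosed by a random curve. A *loop* is a map $\gamma$ from $\{0,\dots,n\}$ into the closed Euclidean unit disc, with $\gamma(0)=\gamma(n)=0$. Its length and twice its signed area are

$$\ell(\gamma)=\sum_u|\gamma(u)-\gamma(u-1)|,\qquad\mathcal A(\gamma)=\sum_u\det(\gamma(u-1),\gamma(u)).$$

**Lemma 5.1.** *For every $n$ and every martingale of loops $\gamma_0,\dots,\gamma_N$,*

$$\sum_{m=1}^N|\mathbb E\mathcal A(\gamma_m)-\mathbb E\mathcal A(\gamma_{m-1})|\le16N^{4/5}\,\mathbb E\ell(\gamma_N).$$

*Proof.* Fix $0<\eta\le1$. For $\pi\subset\{1,\dots,n-1\}$, let $\gamma^\pi$ be the loop obtained by keeping only the times in $\pi\cup\{0,n\}$. Define

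$$\Phi_\pi(\gamma)=\ell(\gamma^\pi)+\eta^4\sum_{u\in\pi}(|\gamma(u)|^2-1),\qquad\Phi=\max_\pi\Phi_\pi.$$

Then $0\le\Phi\le\ell$. Put $\Delta_\pi=\Phi-\Phi_\pi$. We claim that

$$|\mathcal A(\gamma)-\mathcal A(\gamma^\pi)|\le7\eta\,\ell(\gamma)+2\eta^{-1}\Delta_\pi(\gamma).\tag{5.1}$$

Moving along $\gamma$, enlarge $\pi$ to $\pi'$ by adding a time whenever the length travelled since the last retained time reaches $\eta^2$. At most $\ell(\gamma)/\eta^2$ times are added. Replacing a piece that starts at $P$ by its chord changes $\mathcal A$, up to sign, by $\sum\det(\gamma(u-1)-P,\gamma(u)-\gamma(u-1))$. On the pieces determined by $\pi'$ we have $|\gamma(u-1)-P|<\eta^2$. Therefore

$$|\mathcal A(\gamma)-\mathcal A(\gamma^{\pi'})|\le\eta^2\ell(\gamma).\tag{5.2}$$

Also, $\Phi_{\pi'}\le\Phi$ gives

$$\ell(\gamma^{\pi'})-\ell(\gamma^\pi)\le\Delta_\pi(\gamma)+\eta^2\ell(\gamma).\tag{5.3}$$

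Consider the part of $\gamma^{\pi'}$ between consecutive vertices $P,P'$ of $\gamma^\pi$. Use orthonormal coordinates with origin $P$ and with $P'$ on the nonnegative first axis. Let the edges be $(\xi_i,\zeta_i)$, with lengths $\lambda_i$. Since $\zeta_i^2\le2\lambda_i(\lambda_i-\xi_i)$,

$$|\zeta_i|\le\eta\lambda_i+\frac{\lambda_i-\xi_i}{2\eta}.$$

The first coordinates $c_i$ of the vertices satisfy $|c_i|\le2$. Replacing this part by its chord changes $\mathcal A$, in absolute value, by $|\sum(c_{i-1}+c_i)\zeta_i|\le4\sum|\zeta_i|$. Note that $\sum\xi_i=|P'-P|$. Summing over the parts, we get

$$|\mathcal A(\gamma^{\pi'})-\mathcal A(\gamma^\pi)|\le4\eta\,\ell(\gamma)+2\eta^{-1}\big(\ell(\gamma^{\pi'})-\ell(\gamma^\pi)\big).$$

Together with (5.2) and (5.3), this proves (5.1).

Now let $\gamma$ be a random loop with mean $\bar\gamma$, and choose $\pi$ with $\Delta_\pi(\bar\gamma)=0$. Put $V=\sum_{u\in\pi}\mathbb E|\gamma(u)-\bar\gamma(u)|^2$. Convexity of the length gives

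$$\mathbb E\Phi(\gamma)-\Phi(\bar\gamma)\ge\mathbb E\Delta_\pi(\gamma)+\eta^4V.$$

Since $\mathcal A$ is a quadratic form, $|\mathbb E\mathcal A(\gamma^\pi)-\mathcal A(\bar\gamma^\pi)|=|\mathbb E\mathcal A(\gamma^\pi-\bar\gamma^\pi)|\le V$. Applying (5.1) to $\gamma$ and to $\bar\gamma$, we obtain

$$|\mathbb E\mathcal A(\gamma)-\mathcal A(\bar\gamma)|\le14\eta\,\mathbb E\ell(\gamma)+2\eta^{-4}\big(\mathbb E\Phi(\gamma)-\Phi(\bar\gamma)\big).$$

Use this inequality conditionally at each step of the martingale. The terms containing $\Phi$ telescope, so the sum in the statement is at most $(14N\eta+2\eta^{-4})\mathbb E\ell(\gamma_N)$. Take $\eta=N^{-1/5}$. □

We now define the spaces. For a reflexive space $E$ and $n\ge2$, let $V_n(E)$ consist of the functions $f:\{0,\dots,n\}\to E$ with $f(0)=f(n)=0$. For a finite sequence, write $|f|_\infty$ for the supremum norm and $\operatorname{Var}f$ for the sum of the norms of its increments. Put

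$$\sigma(f)=\inf\Big\{\sum_j2^j\operatorname{Var}f^j:\ f=\sum_jf^j,\ f^j\in V_n(E),\ |f^j|_\infty\le2^j\Big\},$$

where the sums are finite and $j\in\mathbb Z$. The function $\sigma$ is convex and even, and $\sigma(2f)=4\sigma(f)$. We norm $V_n(E)$ by the Minkowski functional of $\{\sigma\le1\}$. Then

$$\tfrac14\|f\|^2\le\sigma(f)\le4\|f\|^2,\qquad|f|_\infty\le3\|f\|.\tag{5.4}$$

The first two inequalities follow by dyadic scaling. For the last one, $\sum2^j\operatorname{Var}f^j\le2$ implies $|f^j|_\infty\le2^{-|j|}$. Thus $V_n(E)$ is isomorphic to $E^{n-1}$, and

$$V(E)=\Big(\bigoplus_{n\ge2}V_n(E)\Big)_{\ell_2}$$

is reflexive. We set $X_1=V(\mathbb R)$ and $X_2=V(X_1)$.

**Theorem 5.2.** *The reflexive space $X_1$ is not superreflexive, and $\beta_k(X_1)\le Ck^{9/10}$. Consequently, given $N\ge2$ and $R>0$ such that $S_e(A,B)$ meets $RU$, at most $N$ steps produce a residual at most $CRN^{-1/10}$.*

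*Proof.* For $1\le i,j<n$, let $e_i\in V_n(\mathbb R)$ be the indicator of $\{1,\dots,i\}$, and let $e_j^*$ be evaluation at $j$. Then

$$\|e_i\|\le2,\qquad\|e_j^*\|\le3,\qquad\langle e_i,e_j^*\rangle=\mathbf 1_{\{j\le i\}}.\tag{5.5}$$

By Proposition 2.3(i), $X_1$ is not superreflexive.

Every functional on $V_n(\mathbb R)$ can be written as

$$\langle f,g\rangle=\sum_{u=1}^ng(u)(f(u)-f(u-1)),\qquad g\in\mathbb R^n.$$

Summation by parts shows that $\max_{|f|_\infty\le1}\langle f,g\rangle=\operatorname{Var}g$. By the minimax theorem,

$$\max_{|f|_\infty\le2^j}\big[\langle f,g\rangle-2^j\operatorname{Var}f\big]=\min_{|g'-g|_\infty\le2^j}2^j\operatorname{Var}g'.$$

Let $g_j$ attain the minimum, with $g_j=0$ for large $j$. Add these identities over any finite set of indices, and let $f$ be the sum of the maximizers. By (5.4),

$$\sum_j2^j\operatorname{Var}g_j\le\langle f,g\rangle-\sigma(f)\le\|g\|_*^2.$$

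Replace $g_{j_0}$ by $g$ for a sufficiently negative $j_0$, and put $g^{j+1}=g_{j-1}-g_j$ for $j>j_0$. This is a finite decomposition with

$$g=\sum_lg^l,\qquad|g^l|_\infty\le2^l,\qquad\sum_l2^l\operatorname{Var}g^l\le8\|g\|_*^2.\tag{5.6}$$

Fix a filtration, with conditional expectations $\mathbb E_m$. For random $f$ and $g$, consider the bilinear form

$$\Lambda(f,g)=\sum_{i=1}^k\mathbb E\big[\langle\mathbb E_{2i-1}f,\mathbb E_{2i-1}g\rangle-\langle\mathbb E_{2i-2}f,\mathbb E_{2i-2}g\rangle\big].$$

If $|f|_\infty\le1$ and $|g|_\infty\le1$ everywhere, then

$$|\Lambda(f,g)|\le2k\min\{\mathbb E\operatorname{Var}f,\ \mathbb E\operatorname{Var}g\},\tag{5.7}$$

$$|\Lambda(f,g)|\le Ck^{4/5}\,\mathbb E(\operatorname{Var}f+\operatorname{Var}g).\tag{5.8}$$

The first bound holds term by term. For the second, form the polygon through $(f(u-1),g(u)-g(1))$ and $(f(u),g(u)-g(1))$, for $u=1,\dots,n$, and return to the origin. It depends linearly on $(f,g)$, lies in the disc of radius $3$, and has length at most $\operatorname{Var}f+2\operatorname{Var}g$. Its value of $\mathcal A$ is $-2\langle f,g\rangle$. So (5.8) follows from Lemma 5.1.

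For arbitrary random $f$ and $g$, decompose each value of $f$ nearly optimally for $\sigma$, and each value of $g$ as in (5.6). Put $a_j=2^j\mathbb E\operatorname{Var}f^j$ and $b_l=2^l\mathbb E\operatorname{Var}g^l$. Applying (5.7) and (5.8) to $2^{-j}f^j$ and $2^{-l}g^l$ gives

$$|\Lambda(f^j,g^l)|\le C\min\{k\,2^{-|j-l|},\ k^{4/5}2^{|j-l|}\}\,(a_j+b_l).$$

The sum of these minima over $j-l\in\mathbb Z$ is at most $Ck^{9/10}$. Hence

$$|\Lambda(f,g)|\le Ck^{9/10}\,\mathbb E(\|f\|^2+\|g\|_*^2),$$

uniformly in $n$. Adding over the summands of $X_1$ gives the bound on $\beta_k(X_1)$. The last assertion follows from Proposition 4.2. □

The second example uses products of two triangular matrices, a structure studied in [6].

**Theorem 5.3.** *The reflexive space $X_2$ has nontrivial type and contains cographs uniformly.*

*Proof.* The vertices of a cograph carry two linear orders which agree exactly on the adjacent pairs. Indeed, place the two parts of a join in the same order both times, and those of a union in opposite orders. Let $u_i,v_i$ be the two ranks of vertex $i$, and take $n$ larger than the number of vertices.

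With the notation of (5.5), consider the element $u\mapsto e_{u_i}(u)\,e_{v_i}$ of $V_n(X_1)$ and the functional $f\mapsto\langle f(u_j),e^*_{v_j}\rangle$. Their norms are bounded by absolute constants, and their pairing is $\mathbf 1_{\{u_j\le u_i,\ v_j\le v_i\}}$. Add the same construction for the two reversed orders, in another summand of $X_2$. Off the diagonal, the resulting pairing is the adjacency matrix. Normalizing gives (1.2).

By Theorems 4.5 and 5.2 and Corollary 2.4, $X_1$ has some type $p>1$, with a constant $C_p$. Let $\lambda\ge1$ be a power of $2$, and put $m=\lambda^2$. First take $f_1,\dots,f_m\in V_n(X_1)$ with $|f_i|_\infty\le1$, and put

$$F=\sum_i\epsilon_if_i,\qquad L(u,v)=\sum_i\sum_{u<r\le v}\|f_i(r)-f_i(r-1)\|.$$

Let $t_0=0$, and let $t_{r+1}$ be the first time with $L(t_r,t_{r+1})\ge\lambda$, as long as there is one. Call the last of these times $t_q$. Define $F'=F(t_r)$ on $[t_r,t_{r+1})$ for $r<q$, and $F'=0$ on $[t_q,n]$. With $F''=F-F'$ we have

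$$|F'|_\infty\le m,\qquad|F''|_\infty\le\lambda,\qquad\operatorname{Var}F''\le2L(0,n).$$

The jumps of $F'$ are increments of $F$ over nonoverlapping intervals $[u,v]$ with $L(u,v)\ge\lambda$. Each $f_i$ has an increment of norm at most $2$ over such an interval. By the type inequality, the expected norm of the jump is at most

$$2C_pL(u,v)^{1/p}\le2C_p\lambda^{1/p-1}L(u,v).$$

Thus $\mathbb E\operatorname{Var}F'\le2C_p\lambda^{1/p-1}L(0,n)$.

For general $f_i$, apply this splitting at each scale $2^j$ of nearly optimal decompositions. The parts $F'$ are admissible at the scales $m2^j$, and the parts $F''$ at the scales $\lambda2^j$. Since $\sigma(f+f')\le2\sigma(f)+2\sigma(f')$, we get

$$\mathbb E\,\sigma\Big(\sum_i\epsilon_if_i\Big)\le4\big(C_p\,m\lambda^{1/p-1}+\lambda\big)\sum_i\sigma(f_i).$$

By (5.4) and summation over $n$, any $m$ unit vectors of $X_2$ satisfy $\mathbb E\|\sum\epsilon_if_i\|^2=o(m^2)$, uniformly as $\lambda\to\infty$. So $X_2$ does not contain the spaces $\ell_1^m$ uniformly, and Proposition 2.3(ii) completes the proof. □

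We do not know the best exponent in Theorem 5.2, nor whether the conditions of Theorem 4.5 always yield a polynomial rate.
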